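\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage{enumitem}
\usepackage{framed}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LCL}{\mathsf{LCL}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\CONGEST}{\mathsf{CONGEST}}
\newcommand{\PTIME}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPTIME}{\mathsf{EXPTIME}}
\newcommand{\tLCL}{\texorpdfstring{\boldmath$\LCL$}{LCL}}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
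\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\bfseries Deciding sublogarithmic locality in unlabeled\\ rooted regular trees is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Consider a locally checkable problem on rooted $\delta$-ary trees, with no input labels and no extra constraints at the root or the leaves. The problem is given as a list of the allowed labelings of a node and its children. Its distributed round complexity is known to be computable, but the known procedures for telling $O(1)$, $\Theta(\log^* n)$, and $\Theta(\log n)$ apart take exponential time. Chang, Studen\'y, and Suomela left open whether polynomial time suffices.

We show that, for every fixed $\delta\ge2$, it suffices if and only if $\PTIME=\NP$. Solvability in $O(1)$ rounds and solvability in $O(\log^* n)$ rounds are both $\NP$-complete. Having complexity $\Theta(\log^* n)$ is $\DP$-complete, and having complexity $\Theta(\log n)$ is $\coNP$-complete.

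Membership in $\NP$ comes from a new characterization: a problem is solvable in $O(\log^* n)$ rounds exactly when it has a set of labels that can be synchronized \emph{two at a time}, as in \v{C}ern\'y's criterion for deterministic automata. The characterization also bounds the hidden constants. For fixed $\delta$, every constant-time problem with $k$ labels is solvable in $O(k^2\log k\log^* k)$ rounds, and $\Omega(k^2)$ rounds can be necessary. Finally, we measure how close a problem is to being edge-checkable and find the exact threshold of this measure at which classification passes from polynomial time to $\NP$-hardness.

\section{Introduction}\label{sec:intro}

We would like to have a program that reads the description of a graph problem and quickly returns an asymptotically optimal distributed algorithm for it. Chang, Studen\'y, and Suomela~\cite{CSS} gave such a program for locally checkable problems on unlabeled paths and cycles, and for edge-checkable problems on rooted trees. They asked how large a family of problems on rooted trees can be classified in polynomial time, and they singled out rooted \emph{regular} trees as an open case. This work settles that case.

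\paragraph{Background: locality and its classification.}
In a \emph{locally checkable labeling} ($\LCL$) problem~\cite{NS}, the nodes choose labels from a finite set subject to local constraints. In the $\LOCAL$ model~\cite{Linial}, an $R$-round algorithm lets each node choose its label as a function of its radius-$R$ neighborhood. The least possible $R$, as a function of the number of nodes $n$, is the \emph{round complexity} or \emph{locality} of the problem. To \emph{classify} a problem is to determine this function up to a constant factor.

\paragraph{Prior work: the cost of classification.}
On unlabeled paths and cycles, classification takes polynomial time~\cite{Grids,CSS}. Input labels make it $\PSPACE$-hard~\cite{Paths}. On general bounded-degree trees it is $\EXPTIME$-hard~\cite{Chang}, and a recent preprint shows that constant-time solvability is undecidable there~\cite{Undec}. These hardness results rely on information carried by the instance, in its input labels or in its node degrees. Regular trees without inputs have therefore been the main hope for efficient classification beyond paths.

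\paragraph{Our focus: rooted regular trees.}
We use the setting of Balliu et al.~\cite{Rooted}. Every node has $0$ or $\delta$ children, there are no input labels, and a problem is a list of \emph{configurations} $(a:b_1\dots b_\delta)$. Such a configuration allows a node with label $a$ to have children with labels $b_1,\dots,b_\delta$, in any order. There are no other constraints.

The possible complexities are $O(1)$, $\Theta(\log^* n)$, $\Theta(\log n)$, and $\Theta(n^{1/j})$ for $j=1,2,\dotsc$. The boundaries above $\Theta(\log n)$ can be decided in polynomial time. For the two boundaries below it, only exponential-time procedures were known~\cite{Rooted,Regular}; see \cite[Figure~1]{Regular}. These procedures look for a \emph{certificate}: a set $S$ of labels and, for each $a\in S$, a valid labeling of a complete tree with labels from $S$ and with $a$ at the root, such that all these labelings agree on the leaves.

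\paragraph{Synchronizing two labels at a time.}
A certificate is the tree analogue of a D3-directing word, the kind of synchronizing word for nondeterministic automata that governs locality on paths~\cite{CSS,IS}. With two or more letters, deciding the existence of such a word is $\PSPACE$-hard~\cite{Martyugin}. One might expect trees to be at least as hard, with side branches playing the role of letters.

Our starting point is that certificates behave like synchronizing words of \emph{deterministic} automata, for which it suffices to consider pairs of states~\cite{Cerny}. Say that two labels \emph{merge} in $S$ if they are the root labels of two valid labelings of a complete tree that use only $S$ and agree on the leaves.
\begin{framed}
\noindent A problem is solvable in $O(\log^* n)$ rounds if and only if there is a nonempty set $S$ of labels such that every label of $S$ has a configuration within $S$, and every \emph{two} labels of $S$ merge in $S$.
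\end{framed}
\noindent For a given $S$ this can be tested in polynomial time. All that remains is to choose $S$, and we show that this choice is as hard as Boolean satisfiability.

\paragraph{Contributions.}
Table~\ref{tab:main} shows the resulting classification. For every fixed $\delta\ge2$, in the setting above, we prove the following; $k$ denotes the number of labels.
\begin{itemize}
\item \emph{The complexity of classification} (Theorem~\ref{thm:complete}). Solvability in $O(1)$ rounds and solvability in $O(\log^* n)$ rounds are $\NP$-complete. The classes $\Theta(\log^* n)$ and $\Theta(\log n)$ are $\DP$-complete and $\coNP$-complete to recognize. Thus every true $O(1)$ or $O(\log^* n)$ upper bound has a short proof, while some true lower bounds have none unless $\NP=\coNP$.
\item \emph{Polynomial constants} (Theorems~\ref{thm:main} and~\ref{thm:quadratic}). Every $O(\log^* n)$-round problem is solvable in $O(k^2\log k\log^* n)$ rounds, and every constant-time problem in $O(k^2\log k\log^* k)$ rounds. Some constant-time problems need $\Omega(k^2)$ rounds. On paths with input labels, in contrast, the constant can be exponential in $k$~\cite{Paths}.
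\item \emph{A sharp threshold for polynomial time} (Theorems~\ref{thm:poly} and~\ref{thm:complete}). Call a child label $b_i$ in $(a:b_1\dots b_\delta)$ \emph{uniform} if $(a:b_i\dots b_i)$ is also allowed. In an edge-checkable problem all children are uniform. If more than half of the children in every configuration are uniform, classification takes polynomial time. If we only require $\lfloor\delta/2\rfloor$ uniform children, all of the hardness results above hold.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lccccc@{}}
\toprule
Type & \textbf{A} & \textbf{B} & \textbf{C} & \textbf{D} & \textbf{E}\\
\midrule
Def.~\ref{def:closed}: closed set & yes & yes & yes & yes & no\\
Def.~\ref{def:flexible}: flexible set \cite{Rooted} & yes & yes & yes & no & no\\
Def.~\ref{def:sync}: synchronizing set & yes & yes & no & no & no\\
Def.~\ref{def:sync}: \dots\ with a loop & yes & no & no & no & no\\
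\midrule
Round complexity & $O(1)$ & $\Theta(\log^* n)$ & $\Theta(\log n)$ & $\Theta(n^{1/j})$ & ---\\
\midrule
\multicolumn{6}{@{}l}{\emph{Recognizing the type among problems of uniformity at least $t$:}}\\
$\cdot$ $t\le\delta/2$ & $\NP$-complete & $\DP$-complete & $\coNP$-complete & $\PTIME$ & $\PTIME$\\
$\cdot$ $t>\delta/2$ & $\PTIME$ & $\PTIME$ & $\PTIME$ & $\PTIME$ & $\PTIME$\\
\bottomrule
\end{tabular}
\caption{$\LCL$ problems on unlabeled rooted $\delta$-ary trees, for fixed $\delta\ge2$. Uniformity is defined in Definition~\ref{def:uniform}; the case $t=0$ covers all problems. Problems of type~E are unsolvable on deep complete trees. Columns D and E are known from~\cite{Rooted,Regular}.}
\label{tab:main}
\end{table}

\paragraph{Extensions to other models.}
In our setting the asymptotic complexity of a problem is the same for deterministic and randomized algorithms, in both $\LOCAL$ and $\CONGEST$~\cite{Rooted,Regular}. Table~\ref{tab:main} therefore applies to all four models. Dhar et al.~\cite{Dhar} showed that $o(\log n)$ locality in the much stronger randomized online-$\LOCAL$ model implies an $O(\log^* n)$-round $\LOCAL$ algorithm on rooted regular trees. Hence sublogarithmic locality is $\NP$-complete to decide in that model too. Our bounds in terms of $k$ concern the deterministic $\LOCAL$ model.

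\paragraph{Comparison with prior work.}
The link between locality and synchronization is due to~\cite{CSS}, and certificates are due to~\cite{Rooted}. The new ingredients are the reduction of certificates to pairs of labels, the resulting polynomial bounds, and the results on computational complexity. The arguments in Section~\ref{sec:correct} follow the outline of~\cite{Rooted}; we give them in full because we need to track the dependence on $k$.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:class} presents the classification, Section~\ref{sec:complexity} determines its computational complexity, and Section~\ref{sec:correct} proves it correct. Section~\ref{sec:discussion} lists open questions.

\section{Representation of \tLCL{}s as automata}\label{sec:prelim}

\subsection{Problems and algorithms}

Let $\delta\ge2$. An \emph{instance} is a rooted tree in which every node has $0$ or $\delta$ children. Its $n$ nodes have distinct identifiers from $\{1,\dots,n^c\}$, where $c\ge2$ is a fixed constant. In an $R$-round algorithm, the output of a node is a function of $n$ and of its radius-$R$ ball, including the identifiers and the parent--child relation. Algorithms are deterministic unless stated otherwise. We take $\log^*$ to be at least $1$.

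\begin{definition}[$\LCL$ problem \cite{Rooted}]
A \emph{problem} $\Pi=(\delta,\Gamma,\C)$ consists of a set $\Gamma$ of $k$ labels and a set $\C$ of configurations $(a:b_1\dots b_\delta)$ over $\Gamma$ that is invariant under permuting $b_1,\dots,b_\delta$. A \emph{solution} labels the nodes of an instance so that every internal node and its children form a configuration.
\end{definition}

A problem is described by listing its labels and its configurations up to permutation, and $|\Pi|$ is the length of this description. We assume $k\ge2$. We write $b^j$ for $j$ copies of $b$. The nodes of the complete $\delta$-ary tree of depth $h$ are identified with the words over $\{1,\dots,\delta\}$ of length at most $h$.

\subsection{The automaton of a set of labels}

Let $S\subseteq\Gamma$. An \emph{$S$-configuration} is a configuration with all labels in $S$, and an \emph{$S$-labeling} is a solution with all labels in $S$. The unary automaton $\M(S)$ has state set $S$ and a transition $a\to b$ whenever $b$ is a child in an $S$-configuration with parent $a$. Note that $\M(S)$ need not be an induced subgraph of $\M(\Gamma)$, as a transition disappears if it needs a sibling outside $S$.

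A state of a directed graph is \emph{flexible} if it lies on closed walks of all sufficiently large lengths~\cite{Grids,CSS}. In a strongly connected graph, this holds for all states if the cycle lengths have greatest common divisor $1$, and for no state otherwise.

\begin{definition}[closed set]\label{def:closed}
A set $S$ is \emph{closed} if it is nonempty and every $a\in S$ is the parent in some $S$-configuration.
\end{definition}

\begin{definition}[flexible set]\label{def:flexible}
A closed set $S$ is \emph{flexible} if $\M(S)$ is strongly connected and has a flexible state.
\end{definition}

Start with $\Gamma$ and repeatedly delete the labels that have no configuration among the remaining labels. If some labels survive, they form a closed set, and every instance can be labeled from the root downwards. Otherwise the complete tree of depth $k$ has no solution. For solvable problems we rely on the following result.

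\begin{theorem}[Balliu et al.~\cite{Rooted,Regular}]\label{thm:known}
Let $\Pi$ have a closed set. Its round complexity is $O(1)$, $\Theta(\log^* n)$, $\Theta(\log n)$, or $\Theta(n^{1/j})$ for a positive integer $j$. It is $O(\log n)$ if and only if $\Pi$ has a flexible set. This condition can be tested in polynomial time, and when it fails, $j$ can be computed in polynomial time.
\end{theorem}

\section{Classification of \tLCL{} problems on rooted regular trees}\label{sec:class}

\begin{definition}[merging]\label{def:merge}
Fix $S\subseteq\Gamma$. For $a,b\in S$, write $a\approx_0 b$ if $a=b$. Write $a\approx_{h+1}b$ if $a=b$ or if there are $S$-configurations $(a:a_1\dots a_\delta)$ and $(b:b_1\dots b_\delta)$ with $a_i\approx_h b_i$ for all $i$. We say that $a$ and $b$ \emph{merge} in $S$, and write $a\approx b$, if $a\approx_h b$ for some $h$. The least such $h$ is the \emph{rank} of the pair.
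\end{definition}

The relations $\approx_h$ are symmetric and increase with $h$, and once two consecutive ones coincide they stay the same. Hence every rank is at most $\binom k2$. By induction on $h$, if two $S$-labelings of the complete tree of depth $h$ agree on the leaves, then their root labels merge with rank at most $h$. The relation $\approx$ need not be transitive.

\begin{definition}[synchronizing set]\label{def:sync}
A closed set $S$ is \emph{synchronizing} if $\M(S)$ is strongly connected and every two labels of $S$ merge in $S$. It has a \emph{loop} if $\M(S)$ has a transition $z\to z$.
\end{definition}

\begin{example}
Let $\delta=2$. Maximal independent set is encoded in~\cite{Rooted} by
\[
(1:aa),\quad(1:ab),\quad(1:bb),\quad(a:bb),\quad(b:b1),\quad(b:11).
\]
The configurations $(1:bb)$ and $(a:bb)$ give $1\approx a$. Then $(1:ba)$ and $(b:b1)$ give $1\approx b$, and finally $(a:bb)$ and $(b:b1)$ give $a\approx b$. So $\{1,a,b\}$ is a synchronizing set with the loop $b\to b$.

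For the problem $\{(1:12),(2:11)\}$, the only closed set is $\{1,2\}$. It is flexible, but it is not synchronizing: however we align the two configurations, the labels $1$ and $2$ face each other again at one child. The two problems have types A and C, in agreement with~\cite{Rooted}.
\end{example}

Strong connectivity matters only for the loop, as the next lemma shows.

\begin{lemma}\label{lem:sink}
Let $S$ be a closed set in which every two labels merge. Then $S$ contains a synchronizing set. If $\M(S)$ has a transition $z\to z$ with $z$ reachable from every state, then $S$ contains a synchronizing set with a loop.
\end{lemma}
\begin{proof}
Let $K$ be a strongly connected component of $\M(S)$ that no transition leaves. Every $S$-configuration with its parent in $K$ is a $K$-configuration. Hence $K$ is closed, $\M(K)$ is the subgraph of $\M(S)$ induced by $K$, and labels of $K$ merge in $K$. A state reachable from every state belongs to $K$.
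\end{proof}

\subsection{Merging and synchronizing words}

We now show that pairwise merging gives a certificate of polynomial depth. The certificate can have exponentially many nodes, but each of its labels is easy to compute. From here on,
\[
d=\text{the least power of two that is at least }k^2\lceil\log_2k\rceil .
\]

\begin{lemma}[from pairs to sets]\label{lem:cerny}
Let $S$ be a closed set in which every two labels merge. There are $S$-labelings $T_a$, one for each $a\in S$, of the complete tree of depth $d$ such that $T_a$ has root label $a$ and all $T_a$ agree on the leaves. Given $\Pi$, $S$, $a$, and a node $u$, the label $T_a(u)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Fix a default $S$-configuration for each label. For each pair of distinct labels, fix two configurations that witness its rank, so that all pairs of corresponding children have smaller rank. For a pair $(x,x)$, use the default configuration twice. Let $H=\binom k2$. Following these choices downwards from a pair $(x,y)$ gives two $S$-labelings of the complete tree of depth $H$. They have root labels $x$ and $y$ and agree on the leaves. Call them the \emph{merging trees} of $(x,y)$.

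We build all $T_a$ together, $H$ levels at a time. Suppose that they have been defined down to depth $jH$. For a node $u$ of that depth, let $X_u=\{T_a(u):a\in S\}$. Split $X_u$ into pairs according to a fixed order of the labels; if one label is left over, pair it with itself. Below $u$, continue $T_a$ with the merging tree that has root label $T_a(u)$ and belongs to the pair containing $T_a(u)$.

If $u'$ is $H$ levels below $u$, each pair contributes just one label to $X_{u'}$. Hence $|X_{u'}|\le\lceil|X_u|/2\rceil$. After $\lceil\log_2k\rceil$ such phases all $T_a$ agree on the current level, and we extend them to depth $d$ with default configurations.

To compute $T_a(u)$, it is enough to carry out the construction along the path from the root to $u$. The witnesses are found in polynomial time by the procedure in Lemma~\ref{lem:test}.
\end{proof}

The idea of merging pairs is \v{C}ern\'y's~\cite{Cerny}. It fails for nondeterministic automata over several letters, since the word that merges two states may leave a third state without a transition. Here there is no input word, so a label in a closed set can always be continued. For the same reason, disjoint pairs can merge simultaneously, and $\lceil\log_2k\rceil$ phases suffice in place of $k-1$.

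\subsection{Results}

The following two theorems are proved in Section~\ref{sec:correct}. The first one, together with Theorem~\ref{thm:known}, gives the round complexities in Table~\ref{tab:main}.

\begin{theorem}\label{thm:main}
Let $\Pi=(\delta,\Gamma,\C)$ be a problem with $k$ labels.
\begin{enumerate}[label=(\alph*)]
\item $\Pi$ is solvable in $O(\log^* n)$ rounds if and only if it has a synchronizing set. In that case $O(k^2\log k\cdot\log^* n)$ rounds suffice.
\item $\Pi$ is solvable in $O(1)$ rounds if and only if it has a synchronizing set with a loop. In that case $O(k^2\log k\cdot\log^*(k\delta))$ rounds suffice.
\end{enumerate}
In the two bounds that involve $k$, the hidden constants are independent of $\Pi$. Given the synchronizing set, the algorithm can be constructed in polynomial time, and its local computations are polynomial in $|\Pi|$ and $\log n$.
\end{theorem}

\begin{theorem}\label{thm:quadratic}
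For all $\delta\ge2$ and $k\ge5$, there is a problem with $k$ labels that is solvable in a constant number of rounds but requires $\Omega(k^2)$ rounds.
\end{theorem}

\section{Computational complexity of the classification}\label{sec:complexity}

\subsection{Verifying a synchronizing set}

\begin{lemma}\label{lem:test}
Given $\Pi$ and $S\subseteq\Gamma$, one can test in time $\poly(|\Pi|)$ whether $S$ is synchronizing and whether it has a loop.
\end{lemma}
\begin{proof}
Only merging needs an argument. Suppose that $\approx_h$ is known. For every two listed $S$-configurations, form the bipartite graph between their children in which two children are adjacent if their labels are related by $\approx_h$. The configurations can be aligned as in Definition~\ref{def:merge} exactly when this graph has a perfect matching. This yields $\approx_{h+1}$ together with witnesses, and $\binom k2$ iterations yield $\approx$.
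\end{proof}

By Theorem~\ref{thm:main}, solvability in $O(1)$ rounds and solvability in $O(\log^* n)$ rounds are therefore in $\NP$, with witnesses of $k$ bits.

\subsection{A family that can be classified in polynomial time}

\begin{definition}[uniformity]\label{def:uniform}
In a configuration $(a:b_1\dots b_\delta)$, child $i$ is \emph{uniform} if $(a:b_i^\delta)\in\C$. A problem has \emph{uniformity at least $t$} if every configuration has at least $t$ uniform children.
\end{definition}

The edge-checkable problems of~\cite{CSS}, which constrain each parent--child pair separately, have uniformity $\delta$.

\begin{theorem}\label{thm:poly}
For fixed $\delta$, problems of uniformity greater than $\delta/2$ can be classified in polynomial time.
\end{theorem}
\begin{proof}
Let $\U(S)$ be the subgraph of $\M(S)$ with the transitions $a\to b$ for which $(a:b^\delta)\in\C$. Say that $S$ is \emph{centered at} $z\in S$ if every label of $S$ can reach $z$ in $\U(S)$, and $z$ can reach every label of $S$ in $\M(S)$. We claim that $S$ is synchronizing if and only if it is centered at some $z$ that is flexible in $\U(S)$.

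Suppose that such a $z$ exists. Then $S$ is closed and $\M(S)$ is strongly connected. Any two labels have walks of equal length to $z$ in $\U(S)$, and the configurations $(a:b^\delta)$ along these walks show that they merge.

Conversely, let $S$ be synchronizing. Every $S$-configuration has a uniform child, so every state of $\U(S)$ has an outgoing transition. Consider two configurations that witness the rank of a pair of distinct labels. In each of them more than half of the children are uniform, so some position is uniform in both. The pair at that position has smaller rank. By induction, any two labels have walks of equal length to a common state in $\U(S)$. It follows that $\U(S)$ has only one strongly connected component $K$ that no transition leaves, and every state can reach $K$. If $K$ had a period greater than one, walks of equal length from the two ends of a transition in $K$ could never meet. So every $z\in K$ is flexible, and $S$ is centered at $z$. This proves the claim.

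A union of sets centered at $z$ is centered at $z$, so there is a largest such set $S_z$. We compute it by starting from $\Gamma$ and repeatedly deleting the labels that violate one of the two reachability conditions. Enlarging a set preserves flexibility of $z$ and preserves loops. By the claim, $\Pi$ has a synchronizing set (with a loop) if and only if one of the $k$ sets $S_z$ is synchronizing (with a loop). Now apply Lemma~\ref{lem:test} and Theorems~\ref{thm:main} and~\ref{thm:known}.
\end{proof}

\subsection{Hardness}

Fix $\delta\ge2$ and an integer $t$ with $1\le t\le\delta/2$. A \emph{$t$-threshold problem} is given by two sets $N(x)\subseteq A(x)\subseteq\Gamma$ for each label $x$. It requires that all children of a node labeled $x$ have labels in $A(x)$, and that at least $t$ of them have labels in $N(x)$. Such a problem has uniformity at least $t$, and its configurations can be listed in polynomial time. For $t=1$ it is an edge-checkable problem with one additional requirement of the form ``some child has a label in $N(x)$''.

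Let $\varphi$ be a 3-CNF formula with variables $x_1,\dots,x_r$ and clauses $C_1,\dots,C_m$. We represent each literal by a cycle of labels, in such a way that the cycles of complementary literals cannot belong to the same synchronizing set. A further cycle can be synchronized only with the help of a literal from every clause. Encoding formulas with cycles of coprime lengths goes back to Stockmeyer and Meyer~\cite{SM}; here the conflicts come from the branching of the tree.

\paragraph{Patterns.}
Let $p=8+2L$ be the least power of two with $L\ge\max\{2,\log_2r\}$. Write $i-1$ with $L$ bits, replace each $0$ by $01$ and each $1$ by $10$, and prepend $00001111$. The result is the \emph{pattern} of the literal $x_i$. The pattern of $\neg x_i$ is its bitwise complement. We regard the pattern of a literal $\ell$ as a cyclic word $\pi_\ell\colon\Z_p\to\{0,1\}$.

\begin{lemma}\label{lem:pattern}
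Let $\ell,\ell'$ be literals with $\ell'\ne\neg\ell$, and let $s,s'\in\Z_p$. Then $\pi_\ell(s+j)=\pi_{\ell'}(s'+j)=1$ for some $j$.
\end{lemma}
\begin{proof}
A pattern has exactly two maximal runs of length at least four, and they touch at one end only. Thus the pattern of a positive literal has one cyclic occurrence of $00001111$ and none of $11110000$, while the opposite holds for a negative literal. Consequently a literal can be recovered from any rotation of its pattern.

Every pattern has exactly $p/2$ ones. If no $j$ existed, a rotation of $\pi_{\ell'}$ would be the complement of $\pi_\ell$, which is $\pi_{\neg\ell}$. This would give $\ell'=\neg\ell$.
\end{proof}

\paragraph{The construction.}
Let $q=4m+3$; note that $\gcd(p,q)=1$. The labels are
\begin{itemize}[noitemsep]
\item a \emph{literal cycle} $\ell_0,\dots,\ell_{p-1}$ for each of the $2r$ literals $\ell$,
\item a \emph{clause cycle} $g_0,\dots,g_{q-1}$, and
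\item one extra label $w$.
\end{itemize}
For a cycle label $x$, let $x^+$ be its successor on its cycle, and let $x^{+j}$ be its $j$th successor. Set $N(x)=\{x^+\}$ and $A(x)=\{x^+\}\cup F(x)$, where the set $F(x)$ of \emph{fillers} is given by
\begin{align*}
F(\ell_s)&=\{w\} &&\text{if }\pi_\ell(s)=1,\\
F(g_0)=F(g_1)&=\{w\},\\
F(g_{2i+1})&=\{\ell_0:\ell\text{ is a literal of }C_i\} &&\text{for }1\le i\le m,
\end{align*}
and is empty in all other cases. Finally, let $N(w)=\{g_0,\dots,g_{q-1}\}$. We obtain two $t$-threshold problems: $\Pi_\varphi$ has $A(w)=\Gamma\setminus\{w\}$, and $\Pi^\circ_\varphi$ has $A(w)=\Gamma$. The next two lemmas hold for both.

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, there is a synchronizing set that contains $w$ and the clause cycle.
\end{lemma}
\begin{proof}
Fix a satisfying assignment. Let $S$ consist of $w$, the clause cycle, and the cycles of the true literals. Then $S$ is closed. Since $t<\delta$, the automaton $\M(S)$ has transitions from $w$ to all other states, and from every cycle to $w$. So it is strongly connected.

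We use two rules for cycle labels $x,y\in S$.
\begin{description}[noitemsep]
\item[Rotation.] If $x^+\approx y^+$, then $x\approx y$. Use $(x:(x^+)^\delta)$ and $(y:(y^+)^\delta)$.
\item[Crossing.] If $f\in F(x)\cap S$ and $f'\in F(y)\cap S$ satisfy $x^+\approx f'$ and $f\approx y^+$, then $x\approx y$. Use $(x:(x^+)^t f^{\delta-t})$ and $(y:(f')^t(y^+)^{\delta-t})$. The latter is allowed because $\delta-t\ge t$.
\end{description}
We now merge all pairs. Below, $x$ and $y$ are labels of literal cycles in $S$.
\begin{enumerate}
\item We have $g_i\approx w$ for all $i$, as both labels can have the children $g_{i+1}^\delta$.
\item If $F(x)=\{w\}$, then $x\approx w$. Use $(x:(x^+)^tw^{\delta-t})$ and $(w:(x^+)^tg_0^{\delta-t})$, and step~1.
\item We have $x\approx g_i$ for all $x$ and $i$. Every pattern contains $11$, and $\gcd(p,q)=1$. By rotation we may therefore assume that $i=0$ and $F(x)=F(x^+)=\{w\}$. Then $x^+\approx w$ by step~2 and $w\approx g_1$ by step~1, so crossing applies.
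\item We have $x\approx w$ for all $x$. Use $(x:(x^+)^\delta)$ and $(w:g_0^\delta)$, and step~3.
\item We have $x\approx y$ for all $x,y$. By Lemma~\ref{lem:pattern} and rotation we may assume $F(x)=F(y)=\{w\}$. Crossing applies by step~4.
\item We have $g_i\approx g_j$ for all $i\ne j$. By symmetry, let $j-i\equiv e\pmod q$ with $1\le e\le2m+1$. Rotate the pair to $(g_0,g_e)$ if $e$ is odd, and to $(g_1,g_{e+1})$ if $e$ is even. The first label has the filler $w$. The second also has a filler in $S$, since every clause is satisfied. Crossing applies by steps~1 and~3.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:no}
If there is a synchronizing set, then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $S$ be synchronizing. As $S$ is closed and $t\ge1$, it contains the whole cycle of each of its cycle labels, and if it contains $w$, it contains the clause cycle. We first show:
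\begin{quote}
($*$) For distinct cycle labels $x,y\in S$, there is a $j$ such that both $x^{+j}$ and $y^{+j}$ have a filler in $S$.
\end{quote}
Suppose not. For each $j$, one of $x^{+j}$ and $y^{+j}$ has just one $S$-configuration, in which all children carry its successor. In any configuration of the other label, at least one child carries its successor. So however we align two such configurations, the pair $(x^{+(j+1)},y^{+(j+1)})$ appears at some child. Since $x^{+j}\ne y^{+j}$ for all $j$, the ranks of these pairs would decrease forever. This proves ($*$).

If $S$ contains a literal cycle, then ($*$) applied to two of its labels gives $w\in S$. Hence $S$ contains the clause cycle in every case.

Apply ($*$) to $g_0$ and $g_{2i+1}$, where $1\le i\le m$. The indices of the clause-cycle labels with fillers lie in $I=\{0\}\cup\{1,3,\dots,2m+1\}$. So there is a $j\in I$ with $j+2i+1\in I$; there is no wrap-around, as $j+2i+1<q$. One of these two numbers is even, which forces $j=0$. Thus $g_{2i+1}$ has a filler in $S$, and $S$ contains the cycle of a literal of $C_i$.

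The patterns of $\ell$ and $\neg\ell$ never have a one in the same position. By ($*$), the labels $\ell_0$ and $(\neg\ell)_0$ are not both in $S$. We can therefore make all literals with a cycle in $S$ true, and this satisfies $\varphi$.
\end{proof}

Recall that $\DP$ consists of the intersections of an $\NP$ language with a $\coNP$ language. Given 3-CNF formulas $\varphi$ and $\psi$, it is $\DP$-complete to decide whether $\varphi$ is satisfiable and $\psi$ is not~\cite{PY}.

\begin{theorem}\label{thm:complete}
Fix $\delta\ge2$. Given a problem $\Pi=(\delta,\Gamma,\C)$, deciding whether its round complexity
\begin{enumerate}[label=(\alph*),noitemsep]
\item is $O(1)$ is $\NP$-complete,
\item is $O(\log^* n)$, or equivalently $o(\log n)$, is $\NP$-complete,
\item is $\Theta(\log^* n)$ is $\DP$-complete,
\item is $\Theta(\log n)$ is $\coNP$-complete.
\end{enumerate}
For each integer $t$ with $1\le t\le\delta/2$, hardness holds already for $t$-threshold problems.
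\end{theorem}
\begin{proof}
Membership follows from Theorems~\ref{thm:known} and~\ref{thm:main} and Lemma~\ref{lem:test}.

For both $\Pi_\varphi$ and $\Pi^\circ_\varphi$, the set $\Gamma$ is closed, and $\M(\Gamma)$ is strongly connected with cycles of coprime lengths $p$ and $q$. By Theorem~\ref{thm:known}, both problems are solvable in $O(\log n)$ rounds. The automaton of $\Pi_\varphi$ has no loop. In $\Pi^\circ_\varphi$, the set of Lemma~\ref{lem:yes} has a loop, given by $(w:g_0^tw^{\delta-t})$. Lemmas~\ref{lem:yes} and~\ref{lem:no} thus give the following complexities:
\[
\begin{array}{l|cc}
 & \varphi\text{ satisfiable} & \varphi\text{ unsatisfiable}\\ \hline
\Pi^\circ_\varphi & O(1) & \Theta(\log n)\\
\Pi_\varphi & \Theta(\log^* n) & \Theta(\log n)
\end{array}
\]
This proves (a), (b), and (d).

For (c), take the union of $\Pi_\varphi$ and $\Pi^\circ_\psi$ on disjoint label sets. It is again a $t$-threshold problem. By strong connectivity, each synchronizing set lies in one of the two parts. Hence the union has complexity $\Theta(\log^* n)$ exactly when $\varphi$ is satisfiable and $\psi$ is not.
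\end{proof}

\begin{corollary}\label{cor:consequences}
Fix $\delta\ge2$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item All problems can be classified in polynomial time if and only if $\PTIME=\NP$.
\item Unless $\NP=\coNP$, no sound proof system with a polynomial-time verifier has polynomial-size proofs of all true $\Omega(\log n)$ lower bounds. The same holds for $\Omega(\log^* n)$.
\item All problems can be classified in time $2^k\poly(|\Pi|)$. Under the exponential time hypothesis, time $2^{o(k/\log k)}\poly(|\Pi|)$ does not suffice.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Theorems~\ref{thm:known} and~\ref{thm:complete}. For the upper bound in (c), try all sets $S$. By the sparsification lemma~\cite{IPZ}, the hypothesis rules out time $2^{o(r)}$ for 3-CNF formulas with $m=O(r)$ clauses. For these our construction has $k=O(r\log r)$.
\end{proof}

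\section{Correctness of the classification}\label{sec:correct}

It remains to prove Theorems~\ref{thm:main} and~\ref{thm:quadratic}.

\subsection{Round complexity lower bounds}

\begin{lemma}\label{lem:extract}
Suppose that an $R$-round algorithm $\A$ solves $\Pi$ on the complete tree of depth $h\ge4R+4$. Then there is a closed set $S$ in which every two labels merge with rank at most $2R+1$. If $h$ is large enough in terms of $R$, $k$, and $\delta$, then $\M(S)$ also has a transition $z\to z$ with $z$ reachable from every state.
\end{lemma}
\begin{proof}
Call a node \emph{deep} if its distances to the root and to the leaves exceed $R$. The radius-$R$ balls of all deep nodes are isomorphic; let $B$ be their size. Let $S$ be the set of labels that $\A$ outputs at deep nodes, over all assignments of identifiers. Let $v$ be the node $1^{R+1}$. This node and its descendants in the next $2R+1$ levels are deep.

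Given $a,b\in S$, choose two assignments of identifiers to the ball of $v$ that make $v$ output $a$ and $b$, respectively. Extend both to the whole tree in the same way, using identifiers that occur in neither. The descendants $2R+1$ levels below $v$ see no node of the ball of $v$, so their outputs are the same under both assignments. We get two $S$-labelings of a complete tree of depth $2R+1$ that have root labels $a$ and $b$ and agree on the leaves. Hence $S$ is closed and $a\approx_{2R+1}b$.

For the second claim, order the nodes by depth and then lexicographically. Color each set of $B$ identifiers with the output of $v$ when these identifiers are assigned to its ball in increasing order. If $h$ is large, Ramsey's theorem gives a set $J$ of $2B$ identifiers whose $B$-element subsets all have the same color $z$; this use of Ramsey's theorem follows~\cite{NS}. The map $u\mapsto1u$ is an order-preserving isomorphism from the ball of $v$ to the ball of its child $1^{R+2}$. Assign identifiers from $J$ in increasing order to the union of these two balls. Both nodes then output $z$, so $z\to z$ is a transition of $\M(S)$.

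Finally, let $a\in S$, and choose identifiers for the ball of $v$ that make it output $a$. At least $B$ identifiers of $J$ remain unused. The ball of a descendant $2R+1$ levels below $v$ is disjoint from that of $v$, so we can use these identifiers to make the descendant output $z$. The labels on the path between the two nodes form a walk from $a$ to $z$ in $\M(S)$.
\end{proof}

A complete tree with $n$ nodes has depth $\Theta(\log n)$. Lemmas~\ref{lem:extract} and~\ref{lem:sink} therefore prove the ``only if'' parts of Theorem~\ref{thm:main}.

The quadratic lower bound uses Wielandt's graph~\cite{Wielandt}, a cycle with one shortcut, together with one extra label that provides a loop.

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Let $p=k-1$ and $\Gamma=\Z_p\cup\{w\}$. Consider the $1$-threshold problem with
\begin{gather*}
N(i)=A(i)=\{i+1\}\quad\text{for }i\in\Z_p\setminus\{0\},\\
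N(0)=\{1,2\},\quad A(0)=\{1,2,w\},\qquad N(w)=\Z_p,\quad A(w)=\Gamma.
\end{gather*}
The automaton $\M(\Gamma)$ is strongly connected and has the loop $w\to w$. The graph on $\Z_p$ with edges $i\to j$ for $j\in N(i)$ is strongly connected and has cycles of lengths $p$ and $p-1$. So any two labels of $\Z_p$ merge, using only configurations of the form $(i:j^\delta)$. Also $w\approx i$, as both labels can have the children $(i+1)^\delta$. Thus $\Gamma$ is a synchronizing set with a loop, and the algorithm of Section~\ref{sec:upper} solves the problem in constant time.

Suppose that $R$ rounds suffice, and take $S$ from Lemma~\ref{lem:extract}. Being closed, $S$ contains $\Z_p\setminus\{1\}$. Of two distinct labels in $\Z_p$, at least one is nonzero, and all its children carry its successor. The other has at least one child in $\Z_p$. Hence any two configurations that witness the rank of the pair have a position with both labels in $\Z_p$. Repeating this from the pair $(0,\lfloor p/2\rfloor)$, we obtain two walks in the above graph that meet after at most $2R+1$ steps.

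The cyclic distance between the walks changes only when one of them takes the shortcut $0\to2$, and then by at most one. Each walk takes the shortcut at most once in any $p-1$ consecutive steps. Hence $2\lceil(2R+1)/(p-1)\rceil\ge\lfloor p/2\rfloor$, which gives $R=\Omega(k^2)$.
\end{proof}

\subsection{Round complexity upper bounds}\label{sec:upper}

We place the trees of Lemma~\ref{lem:cerny} below well-separated \emph{anchors}. The anchors are found by a standard doubling argument based on Cole--Vishkin color reduction~\cite{CV,GPS}, which turns a proper $Q$-coloring of a rooted forest into a proper $6$-coloring in $O(\log^* Q)$ rounds. Call a set of nodes \emph{$s$-spaced} if none of its members has another member as an ancestor at distance less than $s$.

\begin{lemma}\label{lem:anchors}
Suppose that some nodes have colors from a set of size $Q$, and that each colored node differs in color from its colored proper ancestors at distance less than $d$. In $O(d\log^* Q)$ rounds we can compute a $d$-spaced set of anchors such that every colored node is an anchor or has an anchor among its $22d$ nearest ancestors.
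\end{lemma}
\begin{proof}
Let $Y_0$ be the set of colored nodes. For $0\le i<\log_2d$, we turn the $2^i$-spaced set $Y_i$ into a $2^{i+1}$-spaced subset $Y_{i+1}$.

Define a forest on $Y_i$ by joining each node to its nearest proper ancestor in $Y_i$, provided that their distance is less than $2^{i+1}$. The given colors are proper on this forest. Reduce them to six colors in $O(2^i\log^* Q)$ rounds. Put $v$ in $Y_{i+1}$ if it is a root of the forest, or if it has a parent and a grandparent in the forest and the parent has the largest color of the three.

No two selected nodes are adjacent in the forest. On the other hand, since $Y_i$ is $2^i$-spaced, a node of $Y_i$ and an ancestor in $Y_i$ at distance less than $2^{i+1}$ are adjacent in the forest. So $Y_{i+1}$ is $2^{i+1}$-spaced.

A sequence of twelve colors from $\{1,\dots,6\}$ with distinct consecutive terms has an interior local maximum. Hence, going up the forest from any node, we reach a selected node within eleven steps. These steps cover a distance of at most $11\cdot2^{i+1}$ in the tree. The sum over all $i$ is less than $22d$, so $Y_{\log_2d}$ is as required.
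\end{proof}

Let $S$ be a synchronizing set, with trees $T_a$ from Lemma~\ref{lem:cerny}. Every internal node numbers its children $1,\dots,\delta$ in the order of their identifiers; we call this number the \emph{port} of the child. The \emph{address} of a node relative to an ancestor is the sequence of ports on the way down from that ancestor.

\paragraph{The labeling.}
Suppose that we have a $d$-spaced set of anchors. A node is \emph{busy} if it lies between $0$ and $d-1$ levels below an anchor, which is then unique. All other nodes are \emph{idle}. Fix $z\in S$, and suppose that each idle node has a rule that selects an ordered $S$-configuration for each possible label of that node. Define a labeling $\lambda$ from the root downwards:
\begin{itemize}[noitemsep]
\item The root gets the label $z$.
\item If $v$ is busy and has address $\alpha$ relative to its anchor $u$, its child with port $i$ gets the label $T_{\lambda(u)}(\alpha i)$.
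\item If $v$ is idle, its children are labeled by its rule.
\end{itemize}
In the second case we have $\lambda(v)=T_{\lambda(u)}(\alpha)$, by induction on the length of $\alpha$. Hence $\lambda$ is a solution.

To evaluate $\lambda$ locally, a node $v$ looks for a \emph{starting point}: an ancestor, or $v$ itself, that is an anchor or idle and whose label $v$ can determine. Every busy node on the path from the starting point to $v$ has its anchor on this path. So $v$ can compute $\lambda(v)$ from the label of the starting point and the anchors, ports, and rules along the path.

Write $v_j$ for the ancestor of $v$ at distance $j$. There are two easy cases.
\begin{enumerate}[label=(\roman*)]
\item If $v$ has depth less than $25d$, the root is a starting point.
\item If $v_j$ is an anchor for some $d\le j\le25d$, then $v_{j-d}$ is a starting point. Indeed, it is an anchor or idle. As all $T_a$ agree on the leaves, its label depends only on its address relative to $v_j$.
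\end{enumerate}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:anchors} with every node colored by its identifier, and let idle nodes use fixed configurations. If $v$ has depth at least $25d$, one of $v_d,\dots,v_{23d}$ is an anchor. So (i) or (ii) always applies, and the algorithm takes $O(d\log^* n)$ rounds.
\end{proof}

For constant time we use sequences of ports as colors, and we use the loop where these sequences are periodic. Separating periodic from aperiodic stretches is the method of~\cite{Paths,Rooted}; in symbolic dynamics it appears as Krieger's marker lemma~\cite{Krieger}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
Let $z\to z$ be a loop of $\M(S)$. For a node $v$ of depth at least $2d$, let $W(v)$ be its address relative to $v_{2d}$. A word $y_1\dots y_{2d}$ has \emph{period} $s\ge1$ if $y_i=y_{i+s}$ whenever both letters exist. Call $v$ \emph{periodic} if $W(v)$ has a period less than $d$. Otherwise give $v$ the color $W(v)$. Nodes of depth less than $2d$ stay uncolored.

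If $W(v)=W(v_j)$ with $0<j<d$, then $W(v)$ has period $j$. Hence the coloring meets the hypothesis of Lemma~\ref{lem:anchors} with $Q=\delta^{2d}$. We obtain anchors in $O(d\log^*(k\delta))$ rounds.

The \emph{preferred port} of a periodic node $v$ is the letter that continues $W(v)$ according to its least period. The preferred port of any other node is $1$. We claim that if $v$ and its child $v'$ are both periodic, then $v'$ is at the preferred port of $v$. Write $W(v)=y_1\dots y_{2d}$ and $W(v')=y_2\dots y_{2d+1}$, and let $s,s'<d$ be their least periods. Then
\[
y_{2d+1}=y_{2d+1-s'}=y_{2d+1-s'-s}=y_{2d+1-s},
\]
where the middle equality uses the period of $W(v)$, and the other two use that of $W(v')$. All indices are at least $2$, so the claim follows.

We now give the rule of an idle node with label $x$. If $x\ne z$, the node selects an $S$-configuration in which the child at the preferred port is closer to $z$ in $\M(S)$ than $x$ is. This is possible by strong connectivity, and because the children of a configuration can be permuted. If $x=z$, the node uses the loop to give that child the label $z$.

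Consider a node $v$ to which neither (i) nor (ii) applies. None of $v_d,\dots,v_{25d}$ is an anchor. Hence the nodes $v_d,\dots,v_{2d}$ are idle. By Lemma~\ref{lem:anchors} they are also uncolored, and as their depth exceeds $2d$, they are periodic. By the claim, each of the $d$ steps from $v_{2d}$ down to $v_d$ uses a preferred port. Since $d\ge k$, we get $\lambda(v_d)=z$, whatever the label of $v_{2d}$ is. So $v_d$ is a starting point. The algorithm takes $O(d\log^*(k\delta))$ rounds in total.
\end{proof}

Both algorithms are specified by the witnesses of Lemma~\ref{lem:test} and by shortest paths in $\M(S)$. A node processes only the ports and identifiers along one path of ancestors, and it evaluates the trees $T_a$ by Lemma~\ref{lem:cerny}. The construction and the local computations therefore take polynomial time. As $d=O(k^2\log k)$, this completes the proof of Theorem~\ref{thm:main}.

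\section{Discussion}\label{sec:discussion}

Two labels in a flexible set can be brought together along one branch of the tree, and this gives $O(\log n)$ rounds. In a synchronizing set they can be brought together along all branches at once, and this gives $O(\log^* n)$ rounds. On a path the two conditions coincide, and it suffices to test the strongly connected components of one automaton. On a tree, each of two labels may be compatible with a third label while the two exclude each other. This is what makes the choice of a synchronizing set hard.

We leave two questions open.
\begin{enumerate}
\item Does Lemma~\ref{lem:cerny} hold with depth $O(k^2)$? This is a tree counterpart of the quadratic bound in the \v{C}ern\'y conjecture. The example in Theorem~\ref{thm:quadratic} shows that such a bound would be optimal.
\item Theorems~\ref{thm:poly} and~\ref{thm:complete} locate the boundary of polynomial-time classification in terms of uniformity only. Which other natural restrictions make synchronizing sets easy to find?
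\end{enumerate}

\end{document}
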